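# THE EXCEPTIONAL LOCUS OF THE MULTIVARIATE MIXTURE MODEL, AND THE DEGREE OF ITS INVERSION

Claude

*Autonomous unpublished manuscript*

*Abstract.* — Consider mixtures of $r$ product distributions in $n$ variables with $c$ states each, where $r\leqslant c^{(1-\delta)n}$ and $n$ is large in terms of $\delta>0$. We prove that a group of components can take part in a failure of identifiability only if it has lost a fixed proportion of its degrees of freedom. This holds simultaneously for all non-zero mixing weights. It follows that the exceptional locus has codimension exactly $(n-2)(c-1)$, and that for binary variables only two classical obstructions occur in codimension below $3n-18$. For binary variables and $r\leqslant 2^n/8n$, we also invert the general mixture by formulas of degree $O(r^2\log^4 r)$, together with the solution of one equation of degree $r$.

## 0. Introduction.

A mixture of product distributions in sufficiently many variables is identifiable off some exceptional locus. This article asks how large that locus is, and how complicated the inverse map is. We start with an example, pass to the algebraic formulation, and state the theorems. The comparison with earlier work comes at the end of the introduction.

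Imagine a questionnaire with $n$ yes-or-no questions, handed to a crowd made up of $r$ types of people. Within each type the answers are independent. A person is of type $i$ with probability $\pi_i$, and then says yes to question $j$ with probability $x_{ij}$. The types are not recorded. The proportion of the crowd saying yes to every question in a set $A$ estimates

$$\sum_{i=1}^r \pi_i\prod_{j\in A}x_{ij},$$

and from these $2^n$ numbers we would like to recover the types.

Two obstructions have long been known. If two types behave alike on all but two questions, they cannot be told apart; compare Hall and Zhou [11]. If three types behave alike on all but four questions, Goodman's example [9] shows that they cannot be told apart either. Both obstructions are *local*: they concern a few types, and the rest of the crowd is irrelevant.

When $r$ is nearly $2^n$ one expects *global* obstructions as well, in which one coincidence involving all the types at once produces a completely different description of the crowd. We will show that, under the hypotheses below, global obstructions require an enormous number of coincidences.

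Now for the algebra. Let $k$ be a field of characteristic zero, and $K$ an algebraically closed extension of infinite transcendence degree. Each variable has $c\geqslant2$ states, and we put $e=c-1$. A *point* is an element $y=(y_1,\ldots,y_n)$ of $\mathbb A^{ne}=(K^e)^n$. It determines a tensor

$$b(y)=(1,y_1)\otimes\cdots\otimes(1,y_n).$$

For an $r$-tuple of points $x=(x_1,\ldots,x_r)$, with $x_i=(x_{i1},\ldots,x_{in})$, and for weights $\pi\in K^r$, put

$$\Phi(\pi,x)=\sum_{i=1}^r\pi_i\,b(x_i).$$

The coordinates of $\Phi(\pi,x)$ are the *moments*. When $c=2$ this is the map studied by Elmore, Hall and Neeman [8].

DEFINITION 0.1. —

(i) *An $r$-tuple $x$ is* exceptional *if, for some non-zero weights $\pi_1,\ldots,\pi_r$, the tensor $\Phi(\pi,x)$ is a sum of at most $r$ terms $\rho_l\,b(y_l)$ which is not a reordering of the given sum. The exceptional tuples form the set $E\subset\mathbb A^{rne}$.*

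(ii) *An $s$-tuple of distinct points $x_1,\ldots,x_s$ is $t$-*tangled *if there is an identity*

$$\sum_{i=1}^s\pi_i\,b(x_i)=\sum_{l\in J}\rho_l\,b(y_l)$$

*in which $|J|\leqslant t$, no $\pi_i$ is zero, and no $y_l$ equals any $x_i$.*

The weights in this definition may depend on the points in any way. A tuple outside $E$ is thus identifiable for every choice of non-zero weights. It is elementary (Lemma 4.5) that a tuple of distinct points is exceptional exactly when, for some $s\geqslant1$, some $s$ of its points are $s$-tangled. Our main result is

THEOREM 0.2. — *Let $0<\delta<1$ and $\varepsilon=10^{-5}\delta^3$. Suppose that $n\geqslant1/\varepsilon$ and $1\leqslant s\leqslant c^{(1-\delta)n}$. Then the set of $(1+\varepsilon)s$-tangled $s$-tuples has codimension at least $\varepsilon sne$ in $\mathbb A^{sne}$.*

In particular, for $r$ in the same range, an obstruction of codimension $\gamma$ among distinct points involves at most $\gamma/\varepsilon ne$ of them, however large $r$ may be.

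*Remark 0.3.* — The theorem is sharp except for the value of $\varepsilon$. Let $a=\lfloor\log_c s\rfloor\geqslant1$, and take $s$ distinct points which agree outside $a$ variables. Their tensors lie in a space of dimension $c^a\leqslant s$ spanned by the tensors of other points, so they are $s$-tangled. For $s=\lfloor c^{(1-\delta)n}\rfloor$, such tuples have codimension at most $(\delta+1/n)sne$. Also the factor $1+\varepsilon$ cannot be replaced by $2$, because each $b(x_i)$ is a combination of two other tensors $b(y)$.

The theorem makes it possible to list the large components of $E$. Let $E_2$ be the set of $r$-tuples in which some two points agree in all but at most two variables. Let $E_3$ be the set in which some three points agree in all but at most four variables. Their codimensions are $(n-2)e$ and, when $r\geqslant3$, $(2n-8)e$.

THEOREM 0.4. — *With $\delta$ and $\varepsilon$ as above, suppose that $n\geqslant8/\varepsilon$ and $2\leqslant r\leqslant c^{(1-\delta)n}$. There is a closed set $Z$, of codimension at least $(3n-18)e$, such that*

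$$E_2\ \subset\ E\ \subset\ E_2\cup E_3\cup Z.$$

*Hence $E$ has codimension exactly $(n-2)e$. If $c=2$, then also $E_3\subset E$.*

We may take $\delta=93n^{-1/3}$, so Theorem 0.4 covers all $r$ with $2\leqslant r\leqslant c^{\,n-93n^{2/3}}$. Counting parameters shows that identifiability is impossible once $r(ne+1)>c^n$. The exponent is therefore asymptotically optimal. The constants are poor, however, and these theorems say nothing about small $n$.

The extra terms permitted in Theorem 0.2 give control of decompositions which are too long.

THEOREM 0.5. — *With $\delta$ and $\varepsilon$ as above, suppose that $n\geqslant1/\varepsilon$ and $r\leqslant c^{(1-\delta)n}$. There is a dense open set of $r$-tuples $x$ with the following property. Let $\pi_1,\ldots,\pi_r$ be any non-zero weights, and write $\Phi(\pi,x)$ in any way as a sum of at most $r+m$ terms $\rho_l\,b(y_l)$, with $m\geqslant0$ and the $y_l$ distinct. Then all but at most $m/\varepsilon$ of the terms $\pi_i\,b(x_i)$ occur in that sum.*

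Our last theorem concerns the inverse map. It needs no large constants.

THEOREM 0.6. — *Let $c=2$ and $r\geqslant2$. Let $\nu$ be the least positive integer with $2^\nu\geqslant2(\nu+1)(r-1)$, and put*

$$D=13(\nu+1)^2(r-1)=O(r\log^2r).$$

*Assume $n\geqslant\nu+2$, which holds whenever $r\leqslant2^n/8n$. Treat the $\pi_i$ and $x_{ij}$ as indeterminates. Then:*

(i) *The coefficients of $p(z)=\prod_i(z-x_{i1})$ are quotients of polynomials of degree at most $2D^2$ in the moments.*

(ii) *Each $x_{ij}$ is a quotient of polynomials of degree at most $3D$ in the moments and $x_{i1}$. Each $\pi_i$ is a quotient of polynomials of degree at most $3D$ in the moments and $x_i$. These formulas do not depend on $i$.*

(iii) *In any expression of $\sum_i x_{i1}$ as a quotient of polynomials in the moments, the denominator has degree at least $r$.*

The theorem bounds degrees. It does not provide a fast algorithm, since the formulas involve a polynomial which we find by counting.

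We turn to the literature. Elmore, Hall and Neeman [8] proved that $\Phi$ is generically injective, up to reordering, once $n$ exceeds a constant of order $r\log r$. Their proof builds the inverse explicitly. They also showed that the exceptional locus does not swallow up any fixed choice of non-zero weights. Later work went in two directions.

The first starts from Kruskal's theorem [13]. It includes the generic bound $n\geqslant2\lceil\log_c r\rceil+1$ of Allman, Matias and Rhodes [1], the effective criteria of [7], and the theorem of Lovitz and Petrov [16], who also treat decompositions which are too long. These criteria are explicit and do not involve the weights. But even after the variables are grouped into blocks, they stop when $r$ is of order $c^{n/2}$. For fixed $c$, the known inversions by linear algebra [12, 15] stop at about the same place.

The second direction is the geometry of secant varieties. Through the work of Catalisano, Geramita and Gimigliano [6], Bocci, Chiantini and Ottaviani [4], and Casarotti and Mella [5], generic identifiability for binary variables is known essentially up to the parameter count. These arguments apply at a general point, with general weights. They show that the exceptional locus is proper, but they do not determine its codimension or produce an inverse. The distinction between general weights and all weights is a real one: Angelini and Chiantini [2] found non-identifiable ternary forms in the span of a general set of points, at a rank where the general form is identifiable. Exceptional tensors have been classified in rank three [3].

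As far as we know, Theorems 0.2, 0.4 and 0.5 are the first results of their kind beyond the square-root range. The same goes for a polynomial bound on the degree of the inverse.

Several ideas in the proofs are borrowed. Holding some variables in reserve, to gain information about the others, is the main device of [8]. Lemma 4.3 is an approximate form of Kruskal's permutation lemma [13]. Killing a term by a contraction is the classical substitution method. The counting argument of Lemma 3.4 is of the kind used in [8, Lemma 4.6], and by Kumar and Volk [14] to find low-degree equations for tensor rank.

Section 1 explains the statistical meaning of the results. Sections 2 and 3 contain the notation and four lemmas, and the theorems are proved in Section 4.

## 1. Statistical motivation.

A statement of generic identifiability leaves the statistician with a difficulty: the models used in practice are seldom generic. Some response probabilities are fixed in advance, others are constrained to be equal, and the mixing proportions may be functions of the remaining parameters. Any such constraint confines the model to a proper subvariety, which might lie inside the exceptional locus.

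Theorem 0.4 settles the matter when the constraints are not too numerous. Take binary variables, with $n$ and $r$ as in that theorem. Suppose the response probabilities are confined to an irreducible variety of codimension less than $3n-18$. Then its general point is identifiable if and only if the variety lies in neither $E_2$ nor $E_3$. The form of the constraints is immaterial, and so is the way in which the non-zero proportions are chosen.

A second difficulty is that $r$ is rarely known, so that one fits too many sub-populations. Theorem 0.5 says that, for general response probabilities, an exact fit with $m$ superfluous sub-populations reproduces all but $m/\varepsilon$ of the true ones, together with their proportions.

These results bear on the nonparametric problem of [8, 10, 11]. Suppose the variables are real, and independent within each sub-population, with arbitrary distribution functions $F_{ij}$. Cut the range of each variable into $c$ intervals. Let $x_{ij}$ list the probabilities of the first $c-1$ intervals under $F_{ij}$. If $x\notin E$, then the joint distribution determines the $\pi_i$ and the $x_i$, among mixtures of at most $r$ sub-populations.

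It then determines the $F_{ij}$ as well. Fix $j$, and let $b'(x_i)$ be $b(x_i)$ with the factor $j$ omitted. A non-trivial relation $\sum_i\lambda_ib'(x_i)=0$ would allow us to replace $x_{ij}$ by $x_{ij}+\lambda_i\xi/\pi_i$, for any $\xi\in K^e$, without changing $\Phi$. This contradicts $x\notin E$, so the $b'(x_i)$ are linearly independent. The observable tensor $\sum_i\pi_iF_{ij}(u)\,b'(x_i)$ therefore determines every $F_{ij}(u)$.

## 2. Notational conventions and background.

For $S\subset\{1,\ldots,n\}$ we write

$$V_S=\bigotimes_{j\in S}K^c,\qquad y_S=(y_j)_{j\in S},\qquad b_S(y)=\bigotimes_{j\in S}(1,y_j).$$

If $A\subset S$, a *contraction* in the variables $A$ is a map $V_S\to V_{S\setminus A}$ obtained by applying a linear functional to each factor in $A$. Contraction with the first coordinate sends $b_S(y)$ to $b_{S\setminus A}(y)$. An identity among the tensors $b(y)$ thus gives the same identity among the $b_S(y)$.

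DEFINITION 2.1. — *For $A\subset S$ and an integer $h\geqslant1$, put*

$$L_{S,A}(y)=V_A\otimes b_{S\setminus A}(y),\qquad O^h_S(y)=\sum_{|A|\leqslant h}L_{S,A}(y).$$

The space $L_{S,A}(y)$ has dimension $c^{|A|}$. It contains $b_S(y')$ whenever $y'$ agrees with $y$ on $S\setminus A$. The space $O^1_S(y)$ has dimension $|S|e+1$, and a basis is given by $b_S(y)$ and its first partial derivatives.

We measure dimensions by transcendence degrees. For a finite family of elements of $K$, the symbol $\operatorname{tr}(\cdot)$ denotes the transcendence degree over $k$ of the field they generate. The *deficiency* of the family over a field $F$ is the number of its members minus their transcendence degree over $F$. If no field is named, we mean $k$. Passing to a subfamily cannot increase the deficiency. The sets in Definition 0.1 are constructible and defined over $k$, and the codimension of such a set is the least deficiency of any of its $K$-points.

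A subspace is *defined over* $F$ if it has a basis with entries in $F$. Suppose a vector lies in a $u$-dimensional subspace defined over $F$. Then its coordinates span an $F$-vector space of dimension at most $u$, and have transcendence degree at most $u$ over $F$.

The following result will be used only in the proof of Theorem 0.4.

THEOREM 2.2 (Lovitz and Petrov [16, Theorem 2]). — *Let $v_{i1}\otimes\cdots\otimes v_{in}$, for $1\leqslant i\leqslant s$, be non-zero product tensors, where $s\geqslant2$ and $n\geqslant3$. Suppose that every subset $I\subset\{1,\ldots,s\}$ with $|I|\geqslant2$ satisfies*

$$\sum_{j=1}^n\big(\dim\operatorname{span}\{v_{ij}:i\in I\}-1\big)\ \geqslant\ 2|I|-1.$$

*Then, up to order, their sum has no other expression as a sum of at most $s$ non-zero product tensors.*

## 3. Preliminary results.

We begin by showing that a nearly generic point stays away from small subspaces, and that its neighbours do too.

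LEMMA 3.1. — *Let $k\subset F\subset K$ be a field, and let $y$ be a point whose deficiency over $F$ is at most $he$. If a subspace $W\subset V_S$ is defined over $F$ and meets $O^h_S(y)$ non-trivially, then*

$$\dim W\ \geqslant\ c^{|S|-3h}.$$

*Proof.* — For each $j\in S$ choose a basis of $K^c$ whose first member is $(1,y_j)$. Expand a non-zero $w\in W\cap O^h_S(y)$ in the product basis. Each basis tensor which occurs uses a vector other than the first in at most $h$ positions. Choose one for which this set $A$ of positions is maximal, and contract $w$ in the variables $A$ with the corresponding dual basis vectors. By maximality, the result is a non-zero multiple of $b_{S\setminus A}(y)$.

All contractions of $W$ in the variables $A$ lie in the span of its $c^{|A|}$ coordinate contractions. This span is defined over $F$. Hence the coordinates of $b_{S\setminus A}(y)$ span an $F$-vector space of dimension at most $c^h\dim W$.

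Now choose, among the coordinates of $y_{S\setminus A}$, a transcendence basis for the field they generate over $F$. Say that $g_j$ of its members come from $y_j$. Then $\sum g_j\geqslant(|S|-2h)e$. The coordinates of $b_{S\setminus A}(y)$ include $\prod(1+g_j)$ distinct monomials in the transcendence basis, and these are linearly independent over $F$. By convexity, $1+g\geqslant c^{g/e}$ for $0\leqslant g\leqslant e$. Therefore $c^h\dim W\geqslant c^{|S|-2h}$. $\square$

LEMMA 3.2. — *Let $x_1,\ldots,x_s$ be points with total deficiency $\Delta$, and suppose that $s\leqslant c^{n-6h}$. There is a set $I\subset\{1,\ldots,s\}$, omitting at most $\Delta/he$ indices, with the following property. If $|S|\geqslant n-2h$, and if for each $i\in I$ we are given a subspace $L_i\subset O^h_S(x_i)$, defined over $k(x_i)$ and of dimension at most $c^h$, then the sum of the $L_i$ is direct.*

*Proof.* — Let $\Delta_i$ be the deficiency of $x_i$ over $k(x_1,\ldots,x_{i-1})$. Then $\sum\Delta_i=\Delta$. Let $I$ consist of those $i$ with $\Delta_i\leqslant he$.

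For $i\in I$, the sum of the spaces $L_{i'}$ with $i'<i$ is defined over $k(x_1,\ldots,x_{i-1})$. Its dimension is less than $sc^h\leqslant c^{n-5h}\leqslant c^{|S|-3h}$. By Lemma 3.1 it meets $L_i$ trivially. $\square$

The next lemma compares the number of parameters on the two sides of a linear relation. It is important that the intersection of the two spans appears in the inequality.

LEMMA 3.3. — *Let $x_i$ $(i\in I)$ and $y_l$ $(l\in J)$ be points. Assume the sum of the spaces $O^1_S(x_i)$ is direct. Put*

$$U=\Big\{\mu\in K^I:\ \sum_{i\in I}\mu_i\,b_S(x_i)\in\operatorname{span}\{b_S(y_l):l\in J\}\Big\},$$

*and let $I_0$ be the set of $i$ for which $\mu_i$ does not vanish identically on $U$. Then*

$$\operatorname{tr}\big(x_{iS},\,y_{lS}:\ i\in I_0,\ l\in J\big)+\dim U\ \leqslant\ (|S|e+1)\,|J|.$$

*Proof.* — Let $F$ be the field generated over $k$ by the elements displayed on the left. The space $U$ is defined over $F$. Choose $\mu\in U$ generic over $F$. Then $\mu_i\neq0$ for $i\in I_0$, and the left-hand side of the inequality is the transcendence degree of $F(\mu)$ over $k$. Write

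$$t=\sum_{i\in I_0}\mu_i\,b_S(x_i)=\sum_{l\in J}\rho_l\,b_S(y_l).$$

Regard the first equality as a system of equations, with coefficients in $k(t)$, for the unknowns $\mu_i$ and $x_{iS}$ with $i\in I_0$. The columns of its Jacobian matrix are bases of the spaces $O^1_S(x_i)$, so they are linearly independent. Our solution is therefore isolated, and hence algebraic over $k(t)$.

By the second equality, $F(\mu)$ is algebraic over the field generated by the $\rho_l$ and the $y_{lS}$. These are $(|S|e+1)|J|$ in number. $\square$

The last lemma of this section is needed only for Theorem 0.6.

LEMMA 3.4. — *Let $c=2$, let $r,\nu,D$ be as in Theorem 0.6, and let $|T|=\nu$. There is a polynomial $f$ on $V_T$, with coefficients in $k$ and of degree at most $D$, which vanishes on all sums of $r-1$ terms $w_i\,b_T(x_i)$, but whose differential does not vanish on all of them.*

*Proof.* — Put $s=r-1$, $\kappa=13(\nu+1)^2$ and $M=2(\nu+1)s$. Thus $D=\kappa s$ and $M\leqslant2^\nu$. Select $M$ of the coordinates on $V_T$. The polynomials of degree at most $D$ in them form a space of dimension

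$$\binom{D+M}{M}\ \geqslant\ (D/M)^M=(13\kappa/4)^{(\nu+1)s}.$$

Substitute $\sum_{i\leqslant s}w_i\,b_T(x_i)$ into such a polynomial. The result is a combination of monomials $\prod_i w_i^{d_i}\prod_{i,j}x_{ij}^{a_{ij}}$ with $\sum d_i\leqslant D$ and $a_{ij}\leqslant d_i$. By the inequality of arithmetic and geometric means, the number of these is at most

$$\binom{D+s}{s}(\kappa+1)^{\nu s}\ \leqslant\ \big(3(\kappa+1)\big)^{(\nu+1)s}.$$

Since $\kappa>12$, the second count is smaller than the first. So some non-zero polynomial of degree at most $D$ vanishes on all the sums. Let $f$ be one of least degree. It is not constant, so it has a non-zero partial derivative. That derivative has smaller degree, and cannot vanish on all the sums. $\square$

## 4. Proofs of the main theorems.

The proof of Theorem 0.2 has three steps. We set aside a small proportion of the variables, and use them to show that the two sides of an identity have nearly the same linear span in the remaining variables. Next we pair off most of the terms, modulo a small subspace. Finally we show that most of the paired points actually agree.

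*Notation 4.1.* — Suppose Theorem 0.2 is false. Then some $(1+\varepsilon)s$-tangled tuple $x_1,\ldots,x_s$ has deficiency $\Delta<\varepsilon sne$. Put

$$h=\lfloor\delta n/6\rfloor,\qquad\theta=n/h,\qquad\eta=\varepsilon\theta^2s.$$

The hypothesis $n\geqslant1/\varepsilon$ gives $\delta n\geqslant46n^{2/3}$. Hence $6\leqslant\theta\leqslant7/\delta$ and $h\geqslant1+\log_2n$. It follows that

$$ne+1\leqslant c^h,\qquad s\leqslant c^{n-6h},\qquad\theta\eta\leqslant s/290.$$

Let $I$ be the set given by Lemma 3.2, and put $s_0=|I|$. At most $\varepsilon\theta s$ indices are omitted. Move their terms to the other side of the identity in Definition 0.1(ii). We obtain

$$\sum_{i\in I}\pi_i\,b(x_i)=\sum_{l\in J}\rho_l\,b(y_l),\tag{1}$$

where every $\pi_i$ is non-zero and no $y_l$ equals any $x_i$ with $i\in I$. Moreover

$$s_0\geqslant s/2,\qquad|J|\leqslant s_0+m\leqslant2s,\qquad\text{where } m=3\varepsilon\theta s\leqslant\eta/2.$$

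Whenever $|S|\geqslant n-2h$, Lemma 3.2 tells us three things about the points $x_i$ with $i\in I$:

(a) the tensors $b_S(x_i)$ are linearly independent;

(b) the sum of the spaces $O^1_S(x_i)$ is direct;

(c) the sum of the spaces $L_{S,A_i}(x_i)$ is direct, for any sets $A_i\subset S$ with $|A_i|\leqslant h$.

In the next three lemmas $H$ is any set of $h$ variables, and $S$ is its complement. For $J'\subset J$, we write $U(J')\subset K^I$ for the space attached by Lemma 3.3 to $S$ and the points $y_l$, $l\in J'$. We put $u=\dim U(J)$ and $q=s_0-u$.

LEMMA 4.2. — *We have $m+q\leqslant4\eta$.*

*Proof.* — Contract (1) in the variables $H$, using the first coordinate in each. This shows that $\pi\in U(J)$. Now use a different coordinate in just one variable $j\in H$. This shows that $U(J)$ contains each of the $he$ vectors

$$\big(\pi_i\,x_{ij}^{(a)}\big)_{i\in I},\qquad j\in H,\quad1\leqslant a\leqslant e,$$

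where $x_{ij}^{(a)}$ is the $a^{\text{th}}$ coordinate of $x_{ij}$. Together with $\pi$, these vectors determine all the $x_{iH}$.

The space $U(J)$ is defined over $F=k(x_{iS},y_{lS}:i\in I,\,l\in J)$. So the $x_{iH}$ have transcendence degree at most $(he+1)u$ over $F$. No coordinate of $\pi$ is zero, so Lemma 3.3 applies with $I_0=I$. It bounds the transcendence degree of $F$ by $(|S|e+1)|J|-u$. Adding the two bounds gives

$$s_0ne-\Delta\ \leqslant\ (|S|e+1)(s_0+m)+he\,u.$$

Since $n=|S|+h$, this implies $he\,q\leqslant s_0+ne\,m+\Delta$. Using $1/n\leqslant\varepsilon$, we get

$$q\leqslant\varepsilon\theta s+\theta m+\varepsilon\theta s=(3\theta^2+2\theta)\varepsilon s.$$

Thus $m+q\leqslant(3\theta^2+5\theta)\varepsilon s\leqslant4\eta$. $\square$

LEMMA 4.3. — *There is a subspace $W\subset V_S$ with $\dim W\leqslant14\eta$, and a set of at least $s_0-18\eta$ pairs $(l,i)\in J\times I$, such that:*

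(i) *no two of the pairs have the same $l$ or the same $i$;*

(ii) *for each pair, $b_S(y_l)-\mu_{li}\,b_S(x_i)\in W$ for some scalar $\mu_{li}\neq0$.*

*Proof.* — Let $B$ be the span of the $b_S(x_i)$, and $Y$ the span of the $b_S(y_l)$. By (a) we have $\dim(B\cap Y)=u$. Choose $J_1\subset J$ so that the corresponding tensors give a basis of $(B+Y)/B$, and let $W_1$ be their span. Then

$$|J_1|\leqslant|J|-u\leqslant m+q\leqslant4\eta.$$

For each $l\in J\setminus J_1$ there are unique scalars $\mu_{li}$ with

$$b_S(y_l)\equiv\sum_{i\in I}\mu_{li}\,b_S(x_i)\pmod{W_1}.$$

Because $W_1\cap B=0$, the rows of the matrix $(\mu_{li})$ span $U(J)$. So the matrix has rank $u$. It has no zero column, since $\pi\in U(J)$. Let $a$ be the number of its columns with at least two non-zero entries. We will show that $a$ is small.

For any $J'\subset J$, let $I_0(J')$ be the set of coordinates which do not vanish identically on $U(J')$. Lemma 3.3 gives $|S|e\,|I_0(J')|-\Delta\leqslant(|S|e+1)|J'|$. Since $|S|\geqslant5n/6$, it follows that

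$$|I_0(J')|\ \leqslant\ |J'|+\frac{2s+\Delta}{|S|e}\ \leqslant\ |J'|+3.6\,\varepsilon s\ \leqslant\ |J'|+\frac{\eta}{10}.\tag{2}$$

Form a random set $J'$, by taking all of $J_1$ and each other element of $J$ independently with probability $1/2$. The space $U(J')$ contains the rows indexed by $J'\setminus J_1$. A column with one non-zero entry therefore belongs to $I_0(J')$ with probability at least $1/2$. A column with two or more belongs to it with probability at least $3/4$. Taking expectations in (2), we find

$$\frac{s_0}{2}+\frac a4\ \leqslant\ \frac{s_0+m+|J_1|}{2}+\frac{\eta}{10}.$$

Hence $a\leqslant10\eta$.

Let $W$ be spanned by $W_1$ and the $a$ tensors $b_S(x_i)$ belonging to these columns. Then $\dim W\leqslant14\eta$. Delete these columns from the matrix. What remains has exactly $s_0-a$ non-zero entries, one in each column. Its rank is at least $s_0-q-a$, so it has at least that many non-zero rows. At most $q$ of those rows can contain more than one non-zero entry. So at least $s_0-2q-a\geqslant s_0-18\eta$ rows contain exactly one. The positions of these entries are the required pairs. $\square$

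LEMMA 4.4. — *For more than half of the indices $l\in J$, there is an $i\in I$ with $y_{lS}=x_{iS}$.*

*Proof.* — Consider the pairs of Lemma 4.3. Fix $j\in S$. We first bound the number of pairs with $y_{lj}\neq x_{ij}$.

Choose a linear form $\lambda$ on $K^e$ such that $\lambda(y_{lj})\neq\lambda(x_{ij})$ for all these pairs. Let $C_0$ and $C_1$ be the contractions in the variable $j$ which send $(1,\xi)$ to $1$ and to $\lambda(\xi)$ respectively. The map $C_1-\lambda(y_{lj})C_0$ kills $b_S(y_l)$. It sends $b_S(x_i)$ to a non-zero multiple of $b_{S\setminus\{j\}}(x_i)$. Therefore

$$b_{S\setminus\{j\}}(x_i)\in C_0W+C_1W.$$

By (a) these tensors are linearly independent, so at most $2\dim W$ pairs disagree in the variable $j$. Summing over $j$, we see that at most $2\theta\dim W$ pairs disagree in more than $h$ variables of $S$.

Now take a pair which disagrees on a set $A_i\subset S$ with $1\leqslant|A_i|\leqslant h$. Then $b_S(y_l)-\mu_{li}b_S(x_i)$ is a non-zero element of $W\cap L_{S,A_i}(x_i)$. By (c), the elements obtained from different pairs are linearly independent. So there are at most $\dim W$ such pairs.

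All the other pairs agree on $S$. Their number is at least

$$s_0-18\eta-14(2\theta+1)\eta\ \geqslant\ s_0-34\theta\eta.$$

On the other hand $|J|/2\leqslant s_0/2+\eta/4$. The lemma follows, since $35\theta\eta<s/4\leqslant s_0/2$. $\square$

*Proof of Theorem 0.2.* — Choose two disjoint sets of $h$ variables, with complements $S$ and $S'$. Apply Lemma 4.4 to each. We obtain an index $l\in J$, and indices $i,i'\in I$, with

$$y_{lS}=x_{iS},\qquad y_{lS'}=x_{i'S'}.$$

The points $x_i$ and $x_{i'}$ agree on $S\cap S'$, a set of $n-2h$ variables. By (a), this forces $i=i'$. But $S\cup S'$ contains every variable, so $y_l=x_i$. This contradicts Notation 4.1. $\square$

To deduce the next two theorems we cancel common terms.

LEMMA 4.5. — *Let $x_1,\ldots,x_r$ be distinct points, and let the weights $\pi_i$ be non-zero. Suppose $\Phi(\pi,x)$ is a sum of at most $r+m$ terms $\rho_l\,b(y_l)$. Let $I$ be the set of $i$ for which the total coefficient of $b(x_i)$ in that sum differs from $\pi_i$. If $I$ is non-empty, then $(x_i)_{i\in I}$ is $(|I|+m)$-tangled.*

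*In particular $x$ is exceptional if and only if, for some $s\geqslant1$, some $s$ of its points are $s$-tangled.*

*Proof.* — Each $x_i$ with $i\notin I$ occurs among the $y_l$. So at most $|I|+m$ of the $y_l$ differ from all the $x_i$. Moving every other term to the side of $\Phi(\pi,x)$ gives the required identity.

If $m=0$ and $I$ is empty, the sum is a reordering of the given one. So an exceptional tuple contains $s$ points which are $s$-tangled. Conversely, given $s$ such points, add the remaining $b(x_i)$ to both sides of their identity. This shows that $x$ is exceptional. $\square$

*Proof of Theorem 0.5.* — By Theorem 0.2 there is a dense open set of tuples $x$ in which the points are distinct and, for every $s\geqslant1$, no $s$ of them are $(1+\varepsilon)s$-tangled. For such an $x$, let $I$ be as in Lemma 4.5. Either $I$ is empty, or $|I|+m>(1+\varepsilon)|I|$. In both cases $|I|\leqslant m/\varepsilon$. $\square$

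*Proof of Theorem 0.4.* — We start with the inclusions in $E$. For two points and two variables, the source of $\Phi$ has dimension $4c-2$. Its image consists of $c\times c$ matrices of rank at most two, which form a variety of dimension $4c-4$. For three points and four binary variables, the source has dimension $15$ and the image has dimension $14$; see [9] or [8, Section 0]. In both cases every non-empty fibre is infinite. Tensor with the factors which the points have in common, and add the remaining terms. This proves $E_2\subset E$, and $E_3\subset E$ when $c=2$.

Now let $x\in E$. If two of its points coincide, then $x\in E_2$. Otherwise Lemma 4.5 provides $s$ of its points which are $s$-tangled. Clearly $s\geqslant2$.

If $s\geqslant3/\varepsilon$, then Theorem 0.2 puts $x$ in one of finitely many closed sets of codimension at least $3ne$.

Suppose instead that $s<3/\varepsilon\leqslant3n/8$. The conclusion of Theorem 2.2 fails for these $s$ points, so its hypothesis fails too. Hence there are $a+1$ of them, with $1\leqslant a\leqslant3n/8$, which agree in all but at most $2a$ variables. If $a=1$ then $x\in E_2$, and if $a=2$ then $x\in E_3$. For the other values we have $3\leqslant a\leqslant n/2-3$, and the condition has codimension

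$$a(n-2a)e\ \geqslant\ 3(n-6)e.$$

Let $Z$ be the union of the closed sets which arise from $s\geqslant3/\varepsilon$ and from $a\geqslant3$. $\square$

It remains to construct the inverse. The idea is easiest to see when $r=2$.

*Illustration 4.6.* — Let $c=r=2$ and $T=\{3,4\}$. Identify $V_T$ with the $2\times2$ matrices. The entries of

$$t(z)=\pi_1(z-x_{11})\,b_T(x_1)+\pi_2(z-x_{21})\,b_T(x_2)$$

are linear in the moments. The rank of $t(z)$ drops when $z$ is $x_{11}$ or $x_{21}$, so these are the roots of $\det t(z)$.

For large $r$ we replace the determinant by the polynomial $f$ of Lemma 3.4. This introduces spurious roots. One further variable, held in reserve, is enough to remove them.

*Proof of Theorem 0.6.* — Choose a set $T$ of $\nu$ variables, containing neither $1$ nor $2$, and let $f$ be as in Lemma 3.4. Since $f$ vanishes on sums of $r-1$ terms, we can write

$$f\Big(\sum_{i=1}^rw_i\,b_T(x_i)\Big)=w_1\cdots w_r\;g(w),$$

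where the coefficients of $g$ are polynomials in the $x_{iT}$. The derivative of the left-hand side with respect to $w_i$, at $w_i=0$, is the differential of $f$ at a general sum of $r-1$ terms, evaluated on $b_T(x_i)$. This is non-zero, because the differential is non-zero and the tensors $b_T(y)$ span $V_T$. Hence $g$ does not vanish identically on any coordinate hyperplane.

(i) Put

$$t_0(z)=\sum_i\pi_i(z-x_{i1})\,b_T(x_i),\qquad t_1(z)=\sum_i\pi_ix_{i2}(z-x_{i1})\,b_T(x_i).$$

Every entry of these tensors has the form $\alpha z-\beta$, where $\alpha$ and $\beta$ are moments. So $P_0(z)=f(t_0(z))$ and $P_1(z)=f(t_1(z))$ have degree at most $D$ in $z$, and their coefficients have degree at most $D$ in the moments. Up to non-zero factors independent of $z$, they equal $p(z)G_0(z)$ and $p(z)G_1(z)$, where

$$G_0(z)=g\big((\pi_i(z-x_{i1}))_i\big),\qquad G_1(z)=g\big((\pi_ix_{i2}(z-x_{i1}))_i\big).$$

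Neither of these is the zero polynomial, and we claim that they are coprime.

Let $\zeta$ be a root of $G_0$. It is algebraic over the field generated by the indeterminates other than the $x_{i2}$. At most one of the differences $\zeta-x_{i1}$ is zero. Thus the vector $(\pi_ix_{i2}(\zeta-x_{i1}))_i$ is a generic point, over the field of the $x_{iT}$, either of the whole space or of a coordinate hyperplane. In both cases $g$ does not vanish at it. So $G_1(\zeta)\neq0$, which proves the claim.

It follows that $p$ is the greatest common divisor of $P_0$ and $P_1$. If either of them has degree $r$, it is a scalar multiple of $p$. Otherwise their $r^{\text{th}}$ subresultant is a non-zero scalar multiple of $p$ [17, Chapter 6]. Its coefficients are determinants of size at most $2D$ in the coefficients of $P_0$ and $P_1$, so they have degree at most $2D^2$ in the moments. Dividing by the leading coefficient proves (i).

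(ii) Fix $j\geqslant2$. This time choose $T$ to contain neither $1$ nor $j$, and define $t_0(z)$ as before. Let $\ell_z$ be the differential of $f$ at $t_0(z)$.

The tensor $t_0(x_{i1})$ is a general combination of the $r-1$ tensors $b_T(x_{i'})$ with $i'\neq i$, and $f$ vanishes on their span. So at $z=x_{i1}$ the functional $\ell_z$ kills these tensors. As we saw above, it does not kill $b_T(x_i)$. Therefore, at $z=x_{i1}$,

$$x_{ij}=\frac{\ell_z\big(\sum_{i'}\pi_{i'}x_{i'j}\,b_T(x_{i'})\big)}{\ell_z\big(\sum_{i'}\pi_{i'}\,b_T(x_{i'})\big)},\qquad\pi_i=\frac{\ell_z\big(\sum_{i'}\pi_{i'}\,b_T(x_{i'})\big)}{\ell_z\big(b_T(x_i)\big)}.$$

The entries of the sums are moments. The coefficients of $\ell_z$ have total degree at most $2(D-1)$ in $z$ and the moments, and $b_T$ has degree $\nu\leqslant D$. This proves (ii).

(iii) Suppose that $Q\cdot\sum_ix_{i1}=R$, where $Q\neq0$ and $R$ are polynomials in the moments. Set $\pi_r=0$. The moments no longer involve $x_{r1}$, so $Q$ must vanish on all sums of $r-1$ terms. These sums form a cone, so every homogeneous part of $Q$ vanishes on them.

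Let a form of degree $d<r$ vanish on these sums. Then its polarization vanishes at every $d$-tuple $(b(y_1),\ldots,b(y_d))$. The tensors $b(y)$ span the whole space, so the form is zero. Hence $\deg Q\geqslant r$. $\square$
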